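# A short proof of consistency for nonparametric estimators in time-changed Lévy models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X_t=Z_{\tau(t)}$, where $Z$ is a Lévy process and $\tau(t)=\int_0^t r(u)\,du$ is an independent clock. We give a short proof of Figueroa-López's theorem that the realized $\varphi$-variation of $X$ per unit time is consistent and asymptotically unbiased. We assume that $r$ has bounded second moments and convergent time averages, that $\mathbb E|\varphi(Z_t)|$ is bounded by a multiple of $t$, and that $\varphi$ and its tails have the usual small-time behavior. We obtain convergence in $L^1$ whenever the horizon tends to infinity and the mesh tends to zero. No relation between mesh and horizon is needed, nor any moment of $r$ beyond the second. If $\varphi^2$ meets the same conditions as $\varphi$, the method also gives asymptotic normality around a random centering. An example shows that the growth condition on $\varphi$ in the original statement needs a non-degeneracy proviso.

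**AMS subject classifications:** 60G51; 60F05; 60F25; 62M05.

**Keywords and phrases:** Lévy processes, random clocks, high-frequency data, uniform integrability.

## 1. Introduction

Exponential Lévy models reproduce the heavy tails of asset returns, but their independent increments rule out volatility clustering. Carr, Geman, Madan and Yor [2] addressed this by letting the Lévy process run at a random speed. The log price is then

$$X_t:=Z_{\tau(t)},\qquad \tau(t):=\int_0^t r(u)\,du, \tag{1.1}$$

where $Z$ has Lévy triplet $(b,\sigma^2,\nu)$ and $r$ is a non-negative rate, typically a function of an ergodic diffusion.

Sieve and kernel estimators of $\nu$ are assembled from estimators of the integrals $\beta(\varphi):=\int\varphi\,d\nu$. Given observations at deterministic times $0=t_0^n<\dots<t_n^n=T_n$, with mesh $\bar\delta^n:=\max_k(t_k^n-t_{k-1}^n)$, one uses

$$\hat\beta_n(\varphi):=\frac1{T_n}\sum_{k=1}^n\varphi\big(X_{t_k^n}-X_{t_{k-1}^n}\big). \tag{1.2}$$

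For $\tau(t)=t$, this statistic was studied by Woerner [14]. Figueroa-López [5] proved that, for an independent ergodic clock, it remains consistent and asymptotically unbiased up to the mean $\bar\zeta$ of the rate. Besides $\sup_t\mathbb E\,r^2(t)<\infty$, he requires one of two further hypotheses:

- $r$ comes from a stochastic differential equation with coefficients of linear growth, and $T_n(\bar\delta^n)^2\to0$ [5, Proposition 3.3];
- $\sup_t\mathbb E\,r^{2+\varepsilon}(t)<\infty$ for some $\varepsilon>0$ [5, Theorem 4.1].

Central limit theorems appear in [5] and [6]. Low-frequency data and sampling at hitting times are treated, by other methods, in [1] and [12].

In this paper we prove both consistency results of [5] with one inequality. Suppose that:

1. $\mathbb E|\varphi(Z_t)|\le Mt$ for all $t\ge0$, the limit $\breve\beta(\varphi):=\lim_{t\to0}\mathbb E\varphi(Z_t)/t$ exists, and large values of $\varphi$ contribute little to it (Conditions 2.1);
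2. $r$ is independent of $Z$, $\sup_t\mathbb E\,r^2(t)<\infty$, and $\tau(t)/t\to\bar\zeta$ in probability;
3. $T_n\to\infty$ and $\bar\delta^n\to0$.

Then

$$\mathbb E\,\big|\hat\beta_n(\varphi)-\bar\zeta\,\breve\beta(\varphi)\big|\longrightarrow0. \tag{1.3}$$

This gives consistency and asymptotic unbiasedness together, with neither of the two further hypotheses.

The proof in [5] truncates $\varphi$ at a level that grows with the horizon, and estimates the total variance of the truncated statistic, including the part due to the clock. It also uses a self-normalized auxiliary estimator and, for its Proposition 3.3, moment estimates for diffusion paths. We truncate at a fixed level and compute a variance only with the clock frozen. All remaining errors are linear in a single function of the step length, and the Cauchy–Schwarz inequality sums them.

The ingredients are familiar. Truncation at a fixed level is the classical route to laws of large numbers under uniform integrability; see Chandra [3], Gut [8] and Ordóñez Cabrera [11]. For a pure Lévy process and compactly supported $\varphi$, a direct bias–variance bound is given in [7, Section 2]. Conditioning on the clock and separating short from long steps come from [5], where the bound we use for the squared clock increments also occurs, in the proofs of the central limit theorems. Our contribution is to combine these so that the rest of the argument is unnecessary. As in [5], the small-time limit of [4] is quoted to identify $\breve\beta(\varphi)$ and to check the conditions on $\varphi$.

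Section 2 proves the inequality, and Section 3 deduces (1.3). These two sections contain the whole proof of the main theorem. Section 4 treats more general clocks, and Section 5 gives the central limit theorems. The appendix concerns the growth condition on $\varphi$.

## 2. Estimation along a deterministic clock

Write $H_\varphi(t):=\mathbb E\varphi(Z_t)$.

**Conditions 2.1.** *The function $\varphi$ is Borel, $\varphi(0)=0$, and:*

(i) $M_\varphi:=\sup_{t>0}t^{-1}\,\mathbb E|\varphi(Z_t)|<\infty$;

(ii) *the limit* $\breve\beta(\varphi):=\lim_{t\to0}t^{-1}H_\varphi(t)$ *exists;*

(iii) $\lim_{K\to\infty}\limsup_{t\to0}t^{-1}\,\mathbb E\big(|\varphi(Z_t)|-K\big)^+=0$.

Condition (i) is hypothesis (2.9) of [5]. Conditions (ii) and (iii) are the small-time properties on which the proof in [5] rests. They follow from the next result, which builds on [9] and [14]. A function $w\ge0$ is called submultiplicative if $w(x+y)\le c\,w(x)w(y)$ for some constant $c$.

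**Small-time limit** ([4]). *Let $f$ be Borel, locally bounded and $\nu$-a.e. continuous, with $f(0)=0$. Suppose that $|f|\le w$ outside a compact set, where $w$ is locally bounded and submultiplicative and $\int_{|x|>1}w\,d\nu<\infty$. Put $I_\alpha:=\int(|x|^\alpha\wedge1)\,\nu(dx)$ and, when $I_1<\infty$, $\bar b:=b-\int_{|x|\le1}x\,\nu(dx)$. Suppose that one of the following holds as $x\to0$:*

- (a) $f(x)=o(x^2)$;
- (b) $f(x)=O(|x|^\alpha)$ *with* $1<\alpha<2$, $I_\alpha<\infty$ *and* $\sigma=0$;
- (c) $f(x)=o(|x|)$, $I_1<\infty$ *and* $\sigma=0$;
- (d) $f(x)=O(|x|^\alpha)$ *with* $0<\alpha<1$, $I_\alpha<\infty$, $\sigma=0$ *and* $\bar b=0$;
- (e) $f(x)\sim x^2$;
- (f) $f(x)\sim|x|$, $I_1<\infty$ *and* $\sigma=0$.

*Then $t^{-1}\mathbb Ef(Z_t)$ converges as $t\to0$. The limit is $\beta(f)$ in cases (a)–(d), $\sigma^2+\beta(f)$ in case (e), and $|\bar b|+\beta(f)$ in case (f).*

If $\varphi$ meets these hypotheses, then (ii) holds. Moreover, for $K>0$ the function $(|\varphi|-K)^+$ vanishes near the origin and so falls under case (a). The upper limit in (iii) therefore equals $\int(|\varphi|-K)^+d\nu$, which tends to $0$ as $K\to\infty$ by dominated convergence.

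**Remark 2.2.** In [5] the majorant is a product $pq$ of locally bounded functions, with $p$ subadditive up to a constant, $q$ submultiplicative and $\int_{|x|>1}pq\,d\nu<\infty$. We read this with the proviso $\int_{|x|>1}q\,d\nu<\infty$. The proviso is automatic if $q$ is bounded or if $p$ is bounded away from zero near infinity, and under it a multiple of $(1+p)q$ serves as $w$. It cannot simply be omitted: Appendix A shows that the theorem of [5] would then be false. Our results use only Conditions 2.1, however they are verified.

**Lemma 2.3.** *Assume Conditions 2.1. For every $\varepsilon>0$ there is a constant $C$ such that, for all $n$ and all $0=s_0\le s_1\le\dots\le s_n$, with $d_k:=s_k-s_{k-1}$,*

$$\mathbb E\,\Big|\sum_{k=1}^n\varphi(Z_{s_k}-Z_{s_{k-1}})-\breve\beta(\varphi)s_n\Big|\le2\varepsilon s_n+C+C\sum_{k=1}^n(d_k\wedge d_k^2). \tag{2.1}$$

*Proof.* By (ii) and (iii), we can fix $K>0$ and $a\in(0,1]$ such that

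$$h(t):=\big|H_\varphi(t)-\breve\beta(\varphi)t\big|+2\,\mathbb E\big(|\varphi(Z_t)|-K\big)^+$$

is at most $\varepsilon t$ on $[0,a]$. For $t>a$ we have $h(t)\le4M_\varphi t$ by (i), and $at\le t\wedge t^2$. Hence

$$h(t)\le\varepsilon t+\frac{4M_\varphi}{a}\,(t\wedge t^2),\qquad t\ge0. \tag{2.2}$$

The variables $Y_k:=\varphi(Z_{s_k}-Z_{s_{k-1}})$ are independent, and $Y_k$ has the law of $\varphi(Z_{d_k})$. Let $U_k$ be $Y_k$ clipped to $[-K,K]$, and let $V_k:=Y_k-U_k$, so that $|V_k|=(|Y_k|-K)^+$. Then

$$Y_k-\breve\beta(\varphi)d_k=(U_k-\mathbb EU_k)+\Big[V_k-\mathbb EV_k+H_\varphi(d_k)-\breve\beta(\varphi)d_k\Big].$$

The square bracket has $L^1$ norm at most $h(d_k)$. The terms $U_k-\mathbb EU_k$ are independent and centered, with variances at most $\mathbb EU_k^2\le K\,\mathbb E|Y_k|\le KM_\varphi d_k$. So the left side of (2.1) is at most

$$\sqrt{KM_\varphi s_n}+\sum_{k=1}^nh(d_k).$$

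Now use (2.2) and $\sqrt{KM_\varphi s_n}\le\varepsilon s_n+KM_\varphi/\varepsilon$. □

## 3. Random clocks with an ergodic rate

From now on $T_n\to\infty$ and $\bar\delta^n\to0$. For a process $Y$, put $\Delta_k^nY:=Y(t_k^n)-Y(t_{k-1}^n)$. Let $\mathcal F^\tau$ be the $\sigma$-field generated by the whole clock.

**Theorem 3.1.** *Let $\varphi$ satisfy Conditions 2.1. In the model (1.1), let $r$ be a non-negative measurable process, independent of $Z$, such that*

$$m_2:=\sup_{t\ge0}\mathbb E\,r^2(t)<\infty,\qquad \frac{\tau(t)}t\xrightarrow{\ \mathbb P\ }\bar\zeta\quad(t\to\infty), \tag{3.1}$$

*for a constant $\bar\zeta$. Then $\hat\beta_n(\varphi)\to\bar\zeta\,\breve\beta(\varphi)$ in $L^1$. In particular, $\hat\beta_n(\varphi)$ is consistent and asymptotically unbiased for $\bar\zeta\,\breve\beta(\varphi)$.*

*Proof.* The process $Z$ is right-continuous, hence jointly measurable, and it is independent of $\tau$. By Fubini's theorem we may therefore apply Lemma 2.3 conditionally on $\mathcal F^\tau$, with $s_k=\tau(t_k^n)$:

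$$\mathbb E\Big[\,\big|T_n\hat\beta_n(\varphi)-\breve\beta(\varphi)\tau(T_n)\big|\ \Big|\ \mathcal F^\tau\Big]\le2\varepsilon\tau(T_n)+C+C\sum_{k=1}^n\Delta_k^n\tau\wedge(\Delta_k^n\tau)^2. \tag{3.2}$$

By Cauchy–Schwarz, $\mathbb E(\tau(t)-\tau(s))^2\le m_2(t-s)^2$. Consequently

$$\mathbb E\,\tau(T_n)^2\le m_2T_n^2,\qquad \mathbb E\sum_{k=1}^n(\Delta_k^n\tau)^2\le m_2\,\bar\delta^n\,T_n. \tag{3.3}$$

Taking expectations in (3.2) and dividing by $T_n$ gives

$$\mathbb E\,\Big|\hat\beta_n(\varphi)-\breve\beta(\varphi)\frac{\tau(T_n)}{T_n}\Big|\le2\varepsilon\sqrt{m_2}+\frac C{T_n}+Cm_2\,\bar\delta^n.$$

Let $n\to\infty$ and then $\varepsilon\to0$. Finally, $\tau(T_n)/T_n$ is bounded in $L^2$, so its convergence to $\bar\zeta$ holds in $L^1$. □

In [5], the rate is $r=g(\tilde r)$, where $\tilde r$ is an ergodic diffusion with invariant probability $\zeta$, and $g\ge0$ is $\zeta$-integrable. The ergodic theorem [10, Theorem 20.14] states that

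$$\frac1t\int_0^tf(\tilde r(u))\,du\longrightarrow\int f\,d\zeta\quad\text{a.s.},\qquad f\in L^1(\zeta). \tag{3.4}$$

So the limit in (3.1) holds with $\bar\zeta=\int g\,d\zeta$. With the growth condition read as in Remark 2.2, Theorem 3.1 thus contains Propositions 3.1 and 3.3 and Theorem 4.1 of [5].

## 4. Consistency for more general clocks

Inequality (3.2) uses only that $\tau$ is non-decreasing, starts at $0$ and is independent of $Z$. This gives the remaining consistency results of [5] as well. The first is its Theorem 2.3, with convergence in $L^1$.

**Proposition 4.1.** *Let $\varphi$ satisfy Conditions 2.1. Let $\tau$ be a non-decreasing process independent of $Z$, with $\tau(0)=0$ and $\tau(T_n)>0$. Suppose that $\tau(T_n)\to\infty$ in probability and that, for every $t_0>0$,*

$$\rho_n(t_0):=\frac1{\tau(T_n)}\sum_{k=1}^n\Delta_k^n\tau\,\mathbf 1_{\{\Delta_k^n\tau\ge t_0\}}\xrightarrow{\ \mathbb P\ }0.$$

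*Then $\tilde\beta_n(\varphi):=T_n\hat\beta_n(\varphi)/\tau(T_n)$ converges to $\breve\beta(\varphi)$ in $L^1$.*

*Proof.* Let $G_n:=\mathbb E\big[|\tilde\beta_n(\varphi)-\breve\beta(\varphi)|\,\big|\,\mathcal F^\tau\big]$. Since $d\wedge d^2\le t_0d+d\,\mathbf 1_{\{d\ge t_0\}}$, (3.2) gives

$$G_n\le2\varepsilon+\frac{C}{\tau(T_n)}+Ct_0+C\rho_n(t_0).$$

Choosing $\varepsilon$ small and then $t_0$ small shows that $G_n\to0$ in probability. Also $G_n\le2M_\varphi$ by (i), so $\mathbb EG_n\to0$. □

For a diffusion clock, consistency alone does not even need the second moment.

**Proposition 4.2.** *Let $\varphi$ satisfy Conditions 2.1. Let $r=g(\tilde r)$, where $\tilde r$ is an ergodic diffusion independent of $Z$, $g\ge0$, and $\bar\zeta=\int g\,d\zeta<\infty$. Then $\hat\beta_n(\varphi)\to\bar\zeta\,\breve\beta(\varphi)$ in probability.*

*Proof.* Fix $L>0$. Put $d_k:=\Delta_k^n\tau$ and $e_k:=\int_{t_{k-1}^n}^{t_k^n}r\,\mathbf 1_{\{r>L\}}\,du$. Since $d_k\le L\bar\delta^n+e_k$, either $d_k\le2e_k$ or $d_k\le2L\bar\delta^n$. In both cases,

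$$d_k\wedge d_k^2\le2e_k+2L\bar\delta^nd_k.$$

By (3.4), the right side of (3.2) divided by $T_n$ has upper limit at most $2\varepsilon\bar\zeta+2C\int_{\{g>L\}}g\,d\zeta$, almost surely. Let $L\to\infty$ and then $\varepsilon\to0$ along sequences. The conditional Markov inequality and bounded convergence now give $\hat\beta_n(\varphi)-\breve\beta(\varphi)\tau(T_n)/T_n\to0$ in probability. Apply (3.4) once more to conclude. □

**Remark 4.3.** When $\tau(t)=t$, the proof of Lemma 2.3 uses (i) only for $t\le\bar\delta^n$. If $\varphi$ meets the hypotheses of the small-time limit, then so does $|\varphi|$, and hence $\mathbb E|\varphi(Z_t)|=O(t)$ as $t\to0$. For such $\varphi$ and all sufficiently small meshes, we get

$$\mathbb E|\hat\beta_n(\varphi)-\breve\beta(\varphi)|\le2\varepsilon+C/T_n+C\bar\delta^n$$

without assuming (i). This gives Theorem 2.5 of [5].

## 5. Central limit theorems

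Let $\mathcal F_t^\tau:=\sigma(\tau(u):u\le t)$. We use the random centering of [5, Section 5],

$$\bar\beta_n(\varphi):=\frac1{T_n}\sum_{k=1}^n\mathbb E\big[H_\varphi(\Delta_k^n\tau)\,\big|\,\mathcal F^\tau_{t_{k-1}^n}\big].$$

**Theorem 5.1.** *Let $r$ be as in Theorem 3.1, and let both $\varphi$ and $\varphi^2$ satisfy Conditions 2.1. Put $v:=\breve\beta(\varphi^2)$. Then*

$$T_n^{1/2}\big(\hat\beta_n(\varphi)-\bar\beta_n(\varphi)\big)\xrightarrow{\ \mathfrak D\ }\mathcal N(0,\bar\zeta v). \tag{5.1}$$

*Suppose in addition that $H_\varphi(t)-\breve\beta(\varphi)t=O(t^2)$ as $t\to0$, that $T_n(\bar\delta^n)^2\to0$, and that*

$$W_n:=T_n^{1/2}\big(\tau(T_n)/T_n-\bar\zeta\big)\xrightarrow{\ \mathfrak D\ }\mathcal N(0,\Gamma). \tag{5.2}$$

*Then*

$$T_n^{1/2}\big(\bar\beta_n(\varphi)-\bar\zeta\breve\beta(\varphi)\big)\xrightarrow{\ \mathfrak D\ }\mathcal N\big(0,\breve\beta(\varphi)^2\Gamma\big), \tag{5.3}$$

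$$T_n^{1/2}\big(\hat\beta_n(\varphi)-\bar\zeta\breve\beta(\varphi)\big)\xrightarrow{\ \mathfrak D\ }\mathcal N\big(0,\bar\zeta v+\breve\beta(\varphi)^2\Gamma\big). \tag{5.4}$$

The limit (5.1) is Proposition 5.2 of [5], without its Lipschitz, linear growth and higher moment assumptions. The limit (5.3) corresponds to its Proposition 5.4, with $T_n(\bar\delta^n)^2\to0$ in place of $T_n\bar\delta^n\to0$. That proposition quotes (5.2), which concerns the clock alone, from the theory of diffusions (see [13]); we state it as a hypothesis. The limit (5.4) was left open in [5] and was later treated in [6] by martingale methods. We use Lindeberg's classical comparison of characteristic functions, conditionally on the clock.

*Proof.* Define

$$A_n:=T_n^{-1/2}\sum_{k=1}^n\big(\varphi(\Delta_k^nX)-H_\varphi(\Delta_k^n\tau)\big).$$

We first show that, for each real $u$,

$$\mathbb E\big[e^{iuA_n}\,\big|\,\mathcal F^\tau\big]\longrightarrow e^{-u^2\bar\zeta v/2}\quad\text{in }L^1. \tag{5.5}$$

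Fix $\varepsilon>0$, and take $K$ and $h$ from the proof of Lemma 2.3 applied to $\varphi^2$. For real $\theta$ and $y$, considering $y^2\le2K$ and $y^2>2K$ separately gives

$$\big|e^{i\theta y}-1-i\theta y+\tfrac12\theta^2y^2\big|\le|\theta y|^3\wedge|\theta y|^2\le\theta^2\big(\sqrt{2K}\,|\theta|\,y^2+2(y^2-K)^+\big).$$

With $z:=i\theta H_\varphi(t)-\theta^2vt/2$, it follows that

$$\big|\mathbb Ee^{i\theta\varphi(Z_t)}-1-z\big|\le\theta^2\big(h(t)+\sqrt{2K}\,|\theta|\,M_{\varphi^2}\,t\big).$$

Since $\operatorname{Re}z\le0$, we also have $|e^z-1-z|\le|z|^2/2\le\theta^2(M_\varphi^2+v^2)t^2$ for $|\theta|\le1$. By (2.2), there is a constant $C'$ such that, for all sufficiently small $|\theta|$ and all $t\ge0$,

$$\big|\mathbb Ee^{i\theta(\varphi(Z_t)-H_\varphi(t))}-e^{-\theta^2vt/2}\big|\le\theta^2(2\varepsilon t+C't^2).$$

Take $\theta=uT_n^{-1/2}$. Given the clock, the terms of $A_n$ are independent. The inequality $|\prod a_k-\prod b_k|\le\sum|a_k-b_k|$, valid in the unit disk, and (3.3) yield

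$$\mathbb E\,\Big|\mathbb E\big[e^{iuA_n}\,\big|\,\mathcal F^\tau\big]-e^{-u^2v\tau(T_n)/(2T_n)}\Big|\le u^2\big(2\varepsilon\sqrt{m_2}+C'm_2\bar\delta^n\big)$$

for large $n$. Together with (3.1), this proves (5.5).

Next, let $B_n:=T_n^{1/2}(\hat\beta_n(\varphi)-\bar\beta_n(\varphi))-A_n$. This is $T_n^{-1/2}$ times the sum of the martingale differences

$$H_\varphi(\Delta_k^n\tau)-\mathbb E\big[H_\varphi(\Delta_k^n\tau)\,\big|\,\mathcal F^\tau_{t_{k-1}^n}\big].$$

By orthogonality, (i) and (3.3), $\mathbb EB_n^2\le M_\varphi^2m_2\bar\delta^n\to0$. Hence (5.1) follows from (5.5).

Under the additional hypotheses, (i) gives a constant $k_0$ with $|H_\varphi(t)-\breve\beta(\varphi)t|\le k_0t^2$ for all $t\ge0$. By (3.3),

$$R_n:=T_n^{-1/2}\sum_{k=1}^n\big(H_\varphi(\Delta_k^n\tau)-\breve\beta(\varphi)\Delta_k^n\tau\big)$$

satisfies $\mathbb E|R_n|\le k_0m_2T_n^{1/2}\bar\delta^n\to0$. The left side of (5.3) equals $\breve\beta(\varphi)W_n+R_n-B_n$, which proves (5.3). The left side of (5.4) equals $A_n+\breve\beta(\varphi)W_n+R_n$. Since $W_n$ is $\mathcal F^\tau$-measurable, (5.5) gives

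$$\mathbb Ee^{iu(A_n+\breve\beta(\varphi)W_n)}-e^{-u^2\bar\zeta v/2}\,\mathbb Ee^{iu\breve\beta(\varphi)W_n}\longrightarrow0,$$

and (5.4) follows from (5.2). □

## Appendix A: The growth condition

We show that the proviso of Remark 2.2 cannot be omitted. The example is not used in any proof above.

Let $a_m:=2^{m^2}$, and let $\nu$ put mass $2^{-m}$ at $a_m$ for each $m\ge1$. Let $Z_t:=t+N_t$, where $N$ is compound Poisson with Lévy measure $\nu$. Let $\theta_m$ be the tent function supported on $[2^{-m},2^{1-m}]$ with value $1$ at the midpoint $\eta_m$. Put

$$\varphi(x):=\sum_{m\ge2}2^m\,\theta_m(x-a_m).$$

This function is continuous, and it vanishes near $0$ and on $\mathbb Z$. So it falls under case (a), and $\beta(\varphi)=0$.

The function $p(x):=\operatorname{dist}(x,\mathbb Z)$ is subadditive, $q(x):=1+|x|$ is submultiplicative, and $\int pq\,d\nu=0$. On the support of the $m$-th term, $pq\ge2^{-m}a_m\ge2^m$. Thus $0\le\varphi\le pq$.

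Condition (i) also holds. Since $Z_t\in t+\mathbb Z$, for each $t$ at most one term of $\varphi(Z_t)$ can be non-zero, say the $m$-th, and only when $Z_t\ge a_m$. Set aside the jumps of size at least $a_m$ and apply Markov's inequality to the rest of $Z_t$. This gives

$$\mathbb P(Z_t\ge a_m)\le2^{1-m}t+\frac{(1+a_{m-1})\,t}{a_m}\le3\cdot2^{-m}t,\qquad m\ge2.$$

Hence $H_\varphi(t)\le3t$ for all $t$.

On the other hand, with probability $2^{-m}\eta_me^{-\eta_m}$ there is exactly one jump in $[0,\eta_m]$ and it has size $a_m$. On that event $\varphi(Z_{\eta_m})=2^m$. Therefore

$$H_\varphi(\eta_m)/\eta_m\ge e^{-\eta_m}\longrightarrow1.$$

Now take $r\equiv1$ and equally spaced observations with step $\eta_{m(n)}$, where $m(n)\to\infty$ slowly enough that $T_n\to\infty$. Then $\liminf_n\mathbb E\hat\beta_n(\varphi)\ge1$, although $\beta(\varphi)=0$. So both the small-time limit and asymptotic unbiasedness fail for this majorant $pq$.
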